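# The approximation threshold of the robust generalized eigenvalue classifier

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how closely the robust Rayleigh quotient of the generalized eigenvalue classifier can be minimized in polynomial time when each data point has its own uncertainty ellipsoid. The answer depends on two noise levels $\alpha,\beta>0$, which compare the ellipsoids with the scatter of the two classes. For $\beta<1$, randomized rounding of a convex relaxation approximates the global minimum within any factor larger than a constant $\Gamma(\alpha,\beta)$, and every smaller factor is NP-hard. We give $\Gamma$ in closed form for $\beta\le 1/2$. For $\beta\ge1$, every constant factor is NP-hard. The same method yields the exact threshold for robust Rayleigh quotients whose terms vary independently in fixed compact sets of positive definite matrices.

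## 1 Introduction

Given two classes of points $a_1,\dots,a_m$ and $b_1,\dots,b_p$ in $\mathbb R^n$, the generalized eigenvalue classifier (GEC) [15] looks for a hyperplane $w^Tx=\gamma$ near the first class and far from the second. It solves

$$
\min_{z=(w,\gamma)\ne0}\ \frac{\sum_i (a_i^Tw-\gamma)^2}{\sum_j (b_j^Tw-\gamma)^2}=\min_{z\neq0}\frac{z^TGz}{z^THz}. \tag{1}
$$

This is a Rayleigh quotient (RQ), so one eigenvalue computation finds the global minimum. Throughout, we assume that $G\succ0$ and $H\succ0$, and that all input data are rational.

### 1.1 The robust classifier and its noise levels

In the robust GEC [20, 3], each point may be displaced by a vector in its own ellipsoid $\{\delta:\delta^TS^{-1}\delta\le1\}$. Let $S_i^A\succ0$ and $S_j^B\succ0$ be the matrices of these ellipsoids. By [3, Lemma 4], the worst case of the quotient (1) is

$$
\rho(z)=\frac{g(z)}{h(z)}=\frac{\sum_i\Big(|a_i^Tw-\gamma|+\sqrt{w^TS_i^Aw}\Big)^2}{\sum_j\Big(|b_j^Tw-\gamma|-\sqrt{w^TS_j^Bw}\Big)_+^2}. \tag{2}
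$$

We write $\rho_*$ for its global minimum. Bai, Lu and Vandereycken [3] characterize the regular local minimizers of (2) by nonlinear eigenvalue problems and compute them by self-consistent field (SCF) iterations. These iterations come with no bound on the ratio between the computed value and $\rho_*$.

We ask what the best such bound is for any efficient method, and how it depends on the size of the uncertainty. We say that an instance has *noise levels at most* $(\alpha,\beta)$ if

$$
\sum_iS_i^A\preceq\alpha^2\sum_i(a_i-\bar a)(a_i-\bar a)^T,\qquad
\sum_jS_j^B\preceq\beta^2\sum_j(b_j-\bar b)(b_j-\bar b)^T, \tag{3}
$$

where $\bar a$ and $\bar b$ are the class means. These conditions are affinely invariant and can be checked by two eigenvalue computations. We take $0<\alpha\le\infty$ and $0<\beta<\infty$, where $\alpha=\infty$ means that the first condition is dropped.

### 1.2 Background and related work

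The algorithms in [20, 3] are local, as is the later Newton method [19] for eigenvector-dependent eigenvalue problems. For a related robust version of principal component analysis (PCA), Luo, Wang and Liu [14] prove strong NP-hardness and exclude a fully polynomial approximation scheme. We know of no earlier sharp approximation bound for (2).

Gaussian rounding of a semidefinite relaxation is a standard technique. It underlies the matrix cube theorem [5], and has been used for subspace approximation [9] and sparse PCA [2]. When all ellipsoids are equal balls, the denominator of (2) is essentially the penalized sparse PCA objective of [13].

Raghavendra [16] showed that, under the Unique Games Conjecture, semidefinite relaxations give the optimal approximation factors for constraint satisfaction problems. For several geometric problems, optimal Gaussian constants are known to be NP-hard without that conjecture [12, 8]; see also [7]. These results are the closest precedents for ours, and we borrow their use of random signs to encode labels.

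Those reductions use an outer norm, such as $\ell_q$ with $q>2$, to penalize vectors concentrated on a small part of the instance. A sum of terms that are homogeneous of degree two imposes no such penalty. For related problems where concentration is an obstacle, the hardness results in [4, 6] for constant factors rely on assumptions such as the Small Set Expansion Hypothesis. We use a test under which a concentrated vector scores the same as a Gaussian one.

### 1.3 Contributions and outline

We show that the approximation threshold of (2) under (3) is

$$
\Gamma(\alpha,\beta)=\frac{\chi(\alpha)}{\psi(\beta)},\qquad
\chi(\alpha)=1+\sqrt{\frac2\pi}\,\frac{2\bar\alpha}{1+\bar\alpha^2},\qquad \bar\alpha=\min\{\alpha,1\}. \tag{4}
$$

The function $\psi$ is defined by the variational formula (6). It is positive exactly for $\beta<1$, and we set $\Gamma=\infty$ otherwise. For $\beta\le1/2$,

$$
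\psi(\beta)=\mathbb E\,(|\xi|-\beta)_+^2=2(1+\beta^2)\Phi(-\beta)-2\beta\varphi(\beta). \tag{5}
$$

Here $\xi$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$.

Every fixed factor above $\Gamma$ is attained in randomized polynomial time (Theorem 1), and every fixed factor below $\Gamma$ is NP-hard (Theorem 3). The hard instances use different ellipsoids for different points, as the model of [20, 3] allows.

For example, $\Gamma(1/2,1/2)\approx3.91$, whereas the elementary guarantee for the nonrobust solution of (1) is $9$. The two classes play very different roles. Arbitrary uncertainty in the near class contributes a factor of at most $1+\sqrt{2/\pi}\approx1.80$. In the far class, every constant factor becomes NP-hard once $\beta$ reaches one.

In §2, we establish the Gaussian inequalities behind (4). The algorithm is given in §3. In §4, we prove a reduction for objectives that are homogeneous of degree two. We apply it in §5 to the robust GEC and to other robust RQs. Concluding remarks follow in §6, and (5) is proved in Appendix A.

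**Notations:** We write $t_+=\max\{t,0\}$ and use $\|\cdot\|$ for the Euclidean and Frobenius norms. A function $f$ is *2-homogeneous* if $f(tx)=t^2f(x)$ for all real $t$. For $C\succeq0$, the expectation of $f$ under $\mathcal N(0,C)$ is denoted by $\mathbb E_Cf$. A random element of a finite list is chosen uniformly.

## 2 Basic properties

For $x=(r,y)\in\mathbb R\times\mathbb R^d$, let

$$
f_+(x)=(|r|+\|y\|)^2,\qquad f_-(x)=(|r|-\|y\|)_+^2 .
$$

Then $g(z)=\sum_if_+(L_iz)$ and $h(z)=\sum_jf_-(M_jz)$, where

$$
L_iz=\big(a_i^Tw-\gamma,\ (S_i^A)^{1/2}w\big),\qquad M_jz=\big(b_j^Tw-\gamma,\ (S_j^B)^{1/2}w\big).
$$

We extend $f_\pm$ to positive semidefinite matrices $C=\begin{bmatrix}\sigma^2&c^T\\c&D\end{bmatrix}$, with $\sigma\ge0$, by

$$
\hat f_+(C)=\operatorname{tr}C+2\|c\|,\qquad
\hat f_-(C)=\min_{\|u\|\le1}\big(\sigma^2-2c^Tu+u^TDu\big).
$$

**Lemma 1.**

*(a) $\hat f_+$ is convex, $\hat f_-$ is concave, and $\hat f_\pm(xx^T)=f_\pm(x)$.*

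*(b) Every $C\succeq0$ has a decomposition $C=\sum_kv_kv_k^T$ with $\sum_kf_-(v_k)\ge\hat f_-(C)$.*

*(c) The functions $\sqrt{f_\pm}$ are $\sqrt2$-Lipschitz.*

*(d) If (3) holds with $\beta<1$, then*

$$
z^TGz\le g(z)\le(1+\alpha)^2z^TGz,\qquad (1-\beta)^2z^THz\le h(z)\le z^THz .
$$

*Proof.* Parts (a) and (c) are immediate from the definitions.

(b) We may assume that $\lambda=\hat f_-(C)>0$. Let $u$ attain the minimum, let $x=(r,y)\sim\mathcal N(0,C)$, and put $\ell=r-u^Ty$. Then $\mathbb E\ell^2=\lambda$. Optimality of $u$ gives $\mathbb E[\ell y]=\tau u$ with $\tau\ge0$ and $\tau(1-\|u\|)=0$. Hence

$$
\mathbb E[\ell r]=\lambda+\tau\|u\|^2=\lambda+\|\mathbb E[\ell y]\|.
$$

The vector $v_1=\lambda^{-1/2}\mathbb E[\ell x]$ therefore satisfies $f_-(v_1)=\lambda$. By the Cauchy–Schwarz inequality, $C-v_1v_1^T\succeq0$. Since $f_-\ge0$, any decomposition of this remainder completes the proof.

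(d) The second condition in (3) says that $\sum_jw^TS_j^Bw\le\beta^2z^THz$ for all $z$, and the first is analogous. The bounds follow from the triangle inequality in $\mathbb R^m$ and $\mathbb R^p$. □

By (d), the solution of (1) is within a factor $(1+\alpha)^2/(1-\beta)^2$ of $\rho_*$. To improve on this, we compare $\hat f_\pm(C)$ with $\mathbb E_Cf_\pm$.

**Definition 1.** *A finite family of matrices $C_j\succeq0$, of any sizes and partitioned as above, is* $\beta$-admissible *if $\sum_j\operatorname{tr}D_j\le\beta^2\sum_j\sigma_j^2$. We set*

$$
\psi(\beta)=\inf\ \frac{\sum_j\mathbb E_{C_j}f_-}{\sum_j\hat f_-(C_j)}, \tag{6}
$$

*where the infimum is over the $\beta$-admissible families with a positive denominator.*

Every family counts as $\infty$-admissible.

**Lemma 2.** *Every $\alpha$-admissible family satisfies $\sum_i\mathbb E_{C_i}f_+\le\chi(\alpha)\sum_i\hat f_+(C_i)$.*

*Proof.* Let $(r,y)\sim\mathcal N(0,C)$ with $\sigma>0$. Then $y=rc/\sigma^2+y'$, where $y'$ is independent of $r$ and $\mathbb E\|y'\|^2\le\operatorname{tr}D$. Thus

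$$
\mathbb E\,|r|\|y\|\le\|c\|+\sqrt{2/\pi}\;\sigma\sqrt{\operatorname{tr}D}.
$$

This also holds for $\sigma=0$. Put $s^2=\sum_i\sigma_i^2$ and $t^2=\sum_i\operatorname{tr}D_i$. Summing and using the Cauchy–Schwarz inequality gives

$$
\sum_i\mathbb E_{C_i}f_+\le\sum_i\hat f_+(C_i)+2\sqrt{2/\pi}\,st .
$$

Finally, $\sum_i\hat f_+(C_i)\ge s^2+t^2$, and admissibility implies $st\le(s^2+t^2)\,\bar\alpha/(1+\bar\alpha^2)$. □

The basic extremal example is $C(t,d)=\operatorname{diag}(1,\,t^2I_d/d)$. It has $\hat f_-=1$, and $\|y\|\to t$ in mean square as $d\to\infty$. Hence

$$
\mathbb E_{C(t,d)}f_+\to1+t^2+2t\sqrt{2/\pi},\qquad
\mathbb E_{C(t,d)}f_-\to\mathbb E(|\xi|-t)_+^2 . \tag{7}
$$

**Lemma 3.** *We have $\psi(\beta)\ge(1-\beta)^2$ for $\beta<1$, and $\psi(\beta)=0$ for $\beta\ge1$. For $\beta\le1/2$, formula (5) holds.*

*Proof.* For $\beta<1$, the triangle inequality in $L^2$ gives $\sum_j\mathbb E_{C_j}f_-\ge(1-\beta)^2\sum_j\sigma_j^2$. The first claim follows since $\hat f_-(C_j)\le\sigma_j^2$.

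For the second claim, take $C_1=C(t,d)$ and $C_2=xx^T$ with $x=t(1-\theta^2)^{-1/2}(1,\theta)$ and $0<\theta<1$. This pair is $1$-admissible, and

$$
\mathbb E_{C_2}f_-=\hat f_-(C_2)=t^2\,\frac{1-\theta}{1+\theta}.
$$

Let $\theta\to1$, then $d\to\infty$, and then $t\to\infty$. By (7), the quotient in (6) tends to zero.

The last claim is proved in Appendix A. □

## 3 Gaussian rounding

Replacing $zz^T$ by a matrix $X\succeq0$ leads to

$$
\hat g(X)=\sum_i\hat f_+(L_iXL_i^T),\qquad \hat h(X)=\sum_j\hat f_-(M_jXM_j^T),
$$

and to the convex program

$$
\hat\rho=\min\{\hat g(X):\ \hat h(X)\ge1,\ X\succeq0\}. \tag{8}
$$

By Lemma 1(a), $\hat\rho\le\rho_*$. We use its solution as a covariance matrix.

**Algorithm 1** Gaussian rounding for the robust GEC.

> **Input:** an instance satisfying (3) with $\beta<1$, and a tolerance $0<\varepsilon\le1/5$.
>
> 1. Compute a feasible $X$ for (8) with $\hat g(X)\le(1+\varepsilon)\hat\rho$.
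> 2. Draw $N=\lceil60\,\varepsilon^{-2}(1-\beta)^{-4}\rceil$ independent samples from $\mathcal N(0,X)$.
> 3. Return the sample $\hat z$ with the smallest value of $\rho$.

**Theorem 1** (Approximation)**.** *For fixed $\beta<1$ and $\varepsilon$, Alg. 1 runs in polynomial time. On every instance with noise levels at most $(\alpha,\beta)$, with probability at least $3/4$,*

$$
\rho(\hat z)\le(1+5\varepsilon)\,\Gamma(\alpha,\beta)\,\rho_* .
$$

*Proof.* We have

$$
\hat g(X)\ge\operatorname{tr}(GX),\qquad (1-\beta)^2\operatorname{tr}(HX)\le\hat h(X)\le\operatorname{tr}(HX).
$$

The lower bound for $\hat h$ follows from Lemma 1(d) by superadditivity. So a multiple of the identity is strictly feasible, the sublevel sets of $\hat g$ are bounded, and $\hat\rho\ge\lambda_{\min}(G,H)$. All these bounds have polynomial bit length. Evaluating $\hat h$ only requires minimizing convex quadratics over ellipsoids. The ellipsoid method [11] therefore carries out step 1 in polynomial time.

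By (3) and linearity in $X$, the families $(L_iXL_i^T)$ and $(M_jXM_j^T)$ are $\alpha$- and $\beta$-admissible, respectively. Lemma 2 and (6) give

$$
\mathbb E_Xg\le(1+\varepsilon)\chi(\alpha)\hat\rho,\qquad \mathbb E_Xh\ge\psi(\beta).
$$

Every positive semidefinite quadratic form $q$ satisfies $\mathbb E_Xq^2\le3(\mathbb E_Xq)^2$. For $q(z)=\sum_i\|L_iz\|^2$ we have $q\le g\le2q$, and so $\mathbb E_Xg^2\le12(\mathbb E_Xg)^2$. Similarly, Lemma 1(d) gives $\mathbb E_Xh^2\le3(1-\beta)^{-4}(\mathbb E_Xh)^2$.

By Chebyshev's inequality, with probability at least $3/4$ the sample mean of $g$ is at most $(1+\varepsilon)\mathbb E_Xg$ and that of $h$ is at least $(1-\varepsilon)\mathbb E_Xh$. The smallest sample quotient is at most the quotient of the sample means. Hence

$$
\rho(\hat z)\le\frac{(1+\varepsilon)^2}{1-\varepsilon}\,\Gamma\hat\rho\le(1+4\varepsilon)\,\Gamma\hat\rho .
$$

On the unit sphere, $\log\rho$ has a Lipschitz constant that is at most exponential in a polynomial of the input size. Polynomially many bits in steps 2 and 3 thus keep the rounding error within the remaining $\varepsilon$. □

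**Remark 1.** The guarantee is preserved by any descent method started at $\hat z$, including the SCF iterations with line search in [3]. It needs no regularity of the minimizer.

## 4 A reduction for homogeneous objectives

Rounding replaces a decomposition $C=\sum_kv_kv_k^T$ by a Gaussian vector with covariance $C$. The next theorem shows that it is NP-hard to decide which of these two behaviors an instance has.

**Theorem 2** (Reduction)**.** *Fix $v_1,\dots,v_K\in\mathbb Q^d$ and $\varepsilon>0$, and let $C=\sum_kv_kv_k^T$. From a 3SAT formula one can compute, in polynomial time, a rational $n\times n$ matrix $W\succ0$ and a list of rational $d\times n$ matrices with the following properties. Here $L$ is a random matrix from the list, and $w$ is called normalized if $w^TWw=1$.*

*(a) Every normalized $w$ satisfies $\mathbb E\,(Lw)(Lw)^T=C$.*

*(b) If the formula is satisfiable, there is a normalized $w$ such that $\mathbb Ef(Lw)=\sum_kf(v_k)$ for every 2-homogeneous $f$.*

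*(c) If the formula is unsatisfiable, then*

$$
\Big|\sqrt{\mathbb Ef(Lw)}-\sqrt{\mathbb E_Cf}\Big|\le\Lambda\varepsilon
$$

*for every normalized $w$ and every 2-homogeneous $f\ge0$ whose square root is $\Lambda$-Lipschitz.*

### 4.1 Label cover with nearly independent endpoints

A *label cover* instance is a bipartite multigraph in which each edge $(u,v)$ carries two maps $\pi,\pi'$ from a finite label set to $\{1,\dots,R\}$. A labeling $\ell$ of the vertices satisfies the edge if $\pi(\ell(u))=\pi'(\ell(v))$. We discard isolated vertices.

We use the following consequence of the PCP theorem [1] and parallel repetition [17]. For every $s>0$, there is a polynomial-time reduction from 3SAT to label cover, with the label set and $R$ depending only on $s$. For a satisfiable formula, some labeling satisfies all edges. For an unsatisfiable formula, no labeling satisfies more than a fraction $s$ of them. The number $s$ is called the soundness.

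We need the endpoints of a random edge to be nearly independent. This can be arranged by adding dummy coordinates, an idea that goes back to Feige and Kilian [10].

**Lemma 4.** *For every integer $q\ge1$, there is such a reduction with soundness $q^{-6}$ for which a random edge $(u,v)$ satisfies*

$$
\mathbb E\,a(u)b(v)\le\mathbb Ea(u)\,\mathbb Eb(v)+q^{-1}\sqrt{\mathbb Ea(u)^2\,\mathbb Eb(v)^2} \tag{9}
$$

*for all real functions $a$ and $b$.*

*Proof.* Start from an instance with soundness $q^{-6}$. The new vertices and labels are $q$-tuples of old ones. To generate a new edge, choose a random $i\in\{1,\dots,q\}$ and random old edges $e_1,\dots,e_q,e_1',\dots,e_q'$, all independent except that $e_i'=e_i$. Let $u$ be the tuple of left endpoints of the $e_j$, and $v$ the tuple of right endpoints of the $e_j'$. Impose the constraint of $e_i$ on the $i$th components of the two labels.

A labeling that satisfies all old edges gives one that satisfies all new edges. Conversely, fix $i$ and the edges with index $j\ne i$. Any new labeling then induces an old labeling through its $i$th components. Averaging shows that the soundness is preserved.

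For (9), we may assume that $a$ and $b$ have mean zero. Put $a_i=\mathbb E[a\mid u_i]$ and $b_i=\mathbb E[b\mid v_i]$. The coordinates of $u$ are independent, so the $a_i$ are projections of $a$ onto mutually orthogonal subspaces. Thus $\sum_i\mathbb Ea_i^2\le\mathbb Ea^2$, and likewise for $b$. Given $i$ and $e_i$, the tuples $u$ and $v$ are independent. Hence

$$
\mathbb E\,a(u)b(v)\le\frac1q\sum_i\sqrt{\mathbb Ea_i^2\,\mathbb Eb_i^2}\le\frac1q\sqrt{\mathbb Ea^2\,\mathbb Eb^2}.\qquad\square
$$

### 4.2 A test with two outputs

Each endpoint of an edge will produce a vector, and we form the sum and the difference of the two vectors. For consistent labels, one of these cancels. If only one endpoint carries weight, they have exactly the same length, so concentration gains nothing.

**Lemma 5.** *For every $\eta>0$, there is a constant $R$ and a polynomial-time map from 3SAT formulas to lists of pairs $(P_+,P_-)$ of integer $R\times n_0$ matrices such that:*

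*(a) $\mathbb EP_+^TP_+=\mathbb EP_-^TP_-=:W_0\succ0$.*

*(b) If the formula is satisfiable, there is a $w_0\ne0$ such that every pair has $P_+w_0=0$ or $P_-w_0=0$.*

*(c) If the formula is unsatisfiable, every matrix $Z$ with $n_0$ rows satisfies*

$$
\mathbb E\,\big|\,\|P_+Z\|^2-\|P_-Z\|^2\big|\le\eta\operatorname{tr}(Z^TW_0Z).
$$

*Proof.* Apply Lemma 4 with $q\ge20/\eta$. Index the rows $Z_{x,\ell}$ of $Z$ by pairs consisting of a vertex $x$ and a label $\ell$. For each edge $(u,v)$ and each choice of signs $\epsilon_\ell,\epsilon'_\ell\in\{\pm1\}$, define

$$
P_\pm Z=U\pm V,\qquad U=\sum_\ell\epsilon_\ell\,e_{\pi(\ell)}Z_{u,\ell},\qquad V=\sum_\ell\epsilon'_\ell\,e_{\pi'(\ell)}Z_{v,\ell},
$$

where $e_1,\dots,e_R$ are the coordinate vectors. The number of sign choices is constant.

(a) Put $F(x)=(\sum_\ell\|Z_{x,\ell}\|^2)^{1/2}$. Averaging over the signs removes all cross terms, so

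$$
\mathbb E\|P_\pm Z\|^2=\mathbb EF(u)^2+\mathbb EF(v)^2 .
$$

Thus $W_0$ is diagonal with positive entries.

(b) Let $w_0$ be the indicator vector of a labeling that satisfies all edges. For $Z=w_0$, both $U$ and $V$ equal the same coordinate vector up to sign.

(c) Normalize so that $\mathbb EF(u)^2+\mathbb EF(v)^2=1$. Label the vertices independently, giving $x$ the label $\ell$ with probability $\|Z_{x,\ell}\|^2/F(x)^2$. If $F(x)=0$, use any label. Let $\theta$ be the probability that a given edge is satisfied. Its average over the edges is at most $q^{-6}$.

For a fixed edge, the products $\epsilon_\ell\epsilon'_{\ell'}$ are orthonormal. Therefore

$$
\mathbb E_{\epsilon,\epsilon'}\langle U,V\rangle^2=\sum_{\pi(\ell)=\pi'(\ell')}\langle Z_{u,\ell},Z_{v,\ell'}\rangle^2\le F(u)^2F(v)^2\,\theta .
$$

The quantity to be bounded is $4\,\mathbb E|\langle U,V\rangle|\le4\,\mathbb E[F(u)F(v)\sqrt\theta]$.

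Apply (9) with $a=F\cdot\mathbf 1_{\{F>q\}}$ and $b=F$. Since $\mathbb Ea\le1/q$, the edges with $F(u)>q$ contribute at most $2/q$ to $\mathbb E[F(u)F(v)\sqrt\theta]$. The same holds for the edges with $F(v)>q$. The remaining edges contribute at most $q^2\sqrt{\mathbb E\theta}\le1/q$. The resulting bound is $20/q\le\eta$. □

### 4.3 Proof of Theorem 2

By appending zero vectors, assume that $K=2^t$ with $t\ge1$, and index the $v_k$ by $k\in\{+,-\}^t$. Let $\eta>0$ be small. Draw $t$ independent pairs from Lemma 5 and set

$$
P_k=P^{(1)}_{k_1}\otimes\cdots\otimes P^{(t)}_{k_t},\qquad W=W_0^{\otimes t},\qquad x_k=\|P_kw\|^2 .
$$

By Lemma 5(a), $\mathbb Ex_k=1$ for every $k$ and every normalized $w$.

Let $\zeta$ be the sum of $M^2$ independent random signs, divided by $M$. It has mean zero and variance one. For large $M$, it can be coupled with a standard normal $\xi$ so that $\mathbb E(\zeta-\xi)^2\le\eta$. This follows from the central limit theorem, since weak convergence together with convergence of second moments implies convergence in quadratic Wasserstein distance [18, Theorem 6.9].

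Let $\zeta_k\in\mathbb Q^{R^t}$ be vectors whose entries are independent copies of $\zeta$, and define

$$
Lw=\sum_k\langle\zeta_k,P_kw\rangle\,v_k .
$$

We list $L$ for all outcomes of the pairs and the signs. Since $t$, $R$ and $M$ are constants, the list has polynomial size.

(a) By independence, $\mathbb E(Lw)(Lw)^T=\sum_k(\mathbb Ex_k)v_kv_k^T=C$.

(b) Let $w$ be the normalized multiple of $w_0^{\otimes t}$. For every choice of the pairs, at most one vector $P_kw$ is nonzero. Homogeneity gives $\mathbb Ef(Lw)=\sum_k(\mathbb Ex_k)f(v_k)=\sum_kf(v_k)$.

(c) Suppose that $k$ and $k'$ differ in one position. Fix the pairs in the other positions, apply their matrices to $w$, and reshape the result as a matrix $Z$ with $n_0$ rows. The average of $\operatorname{tr}(Z^TW_0Z)$ over the fixed pairs is $w^TWw=1$. So Lemma 5(c) gives $\mathbb E|x_k-x_{k'}|\le\eta$. For a fixed index $k_0$, it follows that

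$$
\mathbb E\big(\sqrt{x_k}-\sqrt{x_{k_0}}\big)^2\le\mathbb E|x_k-x_{k_0}|\le t\eta\quad\text{for all }k. \tag{10}
$$

Replace the entries of the $\zeta_k$ by their coupled normal variables. The differences are independent and centered, so this changes $Lw$ by at most $\eta\operatorname{tr}C$ in mean square. The new vector has the law of $\sum_k\sqrt{x_k}\,\xi_kv_k$, where the $\xi_k$ are independent standard normal variables, independent of the pairs.

By (10), this differs from $Y=\sqrt{x_{k_0}}\sum_k\xi_kv_k$ by at most $t\eta\operatorname{tr}C$ in mean square. Homogeneity gives $\mathbb Ef(Y)=\mathbb E_Cf$, whatever the distribution of $x_{k_0}$. By the triangle inequality in $L^2$,

$$
\Big|\sqrt{\mathbb Ef(Lw)}-\sqrt{\mathbb E_Cf}\Big|\le\Lambda(1+\sqrt t)\sqrt{\eta\operatorname{tr}C}.
$$

This is at most $\Lambda\varepsilon$ for small $\eta$. □

## 5 Applications

### 5.1 Robust generalized eigenvalue classifier

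We now turn the matrices of Theorem 2 into data points and ellipsoids. The construction must respect (3), produce nondegenerate ellipsoids, and control the offset $\gamma$.

**Theorem 3** (Hardness)**.** *Let $0<\alpha\le\infty$, $0<\beta<\infty$, and $1\le\Gamma'<\Gamma(\alpha,\beta)$. For robust GEC instances with point-dependent ellipsoids and noise levels at most $(\alpha,\beta)$, it is NP-hard to distinguish $\rho_*\le\tau$ from $\rho_*>\Gamma'\tau$, where $\tau>0$ is given. In particular, for $\beta\ge1$, approximation within any constant factor is NP-hard.*

*Proof.* **Choice of vectors.** We choose rational vectors $v_{j,k}$ for $j=0,\dots,J$, and put $C_j=\sum_kv_{j,k}v_{j,k}^T$ and

$$
p_+=\sum_kf_+(v_{0,k}),\quad q_+=\mathbb E_{C_0}f_+,\quad
p_-=\sum_{j\ge1}\sum_kf_-(v_{j,k}),\quad q_-=\sum_{j\ge1}\mathbb E_{C_j}f_- .
$$

For $j=0$, take the columns of $C(t,d)^{1/2}$, with rational $0<t<\bar\alpha$ and $d$ a perfect square. Then $p_+=1+t^2$. By (7), $q_+/p_+$ can be made arbitrarily close to $\chi(\alpha)$.

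For $j\ge1$, take a nearly optimal family in (6) and decompose it by Lemma 1(b). Shrink the $y$-components of the vectors slightly, and then round to rational vectors. This makes the admissibility inequality strict and changes $p_-$ and $q_-$ arbitrarily little. We can therefore arrange that $p_->0$ and

$$
\frac{p_-}{p_+}>\Gamma'\,\frac{q_-}{q_+},\qquad
\operatorname{tr}D_0<\alpha^2\sigma_0^2,\qquad
\sum_{j\ge1}\operatorname{tr}D_j<\beta^2\sum_{j\ge1}\sigma_j^2 . \tag{11}
$$

**The instance.** Place the vectors with different $j$ in disjoint blocks of coordinates. Apply Theorem 2 to all of them, with a small rational $\varepsilon$. For each of the $N$ matrices $L$ in the list, write the $j$th block of $Lw$ as $(l_j^Tw,\,Y_jw)$, and create:

- in the first class, the two points $\pm\varepsilon l_0$, each with matrix $\varepsilon^2(Y_0^TY_0+\varepsilon^2W)$;
- in the second class, the points $\pm l_j$, each with matrix $Y_j^TY_j+\varepsilon^2W$, for $j=1,\dots,J$.

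All these matrices are positive definite, and both classes have mean zero. By Theorem 2(a),

$$
\mathbb E\,l_jl_j^T=\sigma_j^2W,\qquad \mathbb E\,Y_j^TY_j=(\operatorname{tr}D_j)W .
$$

Thus $G,H\succ0$, and (11) implies (3) for small $\varepsilon$.

Put $\bar g=g/(2N\varepsilon^2)$ and $\bar h=h/(2N)$, so that $\rho=\varepsilon^2\bar g/\bar h$. Let $F_+$ apply $f_+$ to block $0$, and let $F_-$ be the sum of $f_-$ over the other blocks. Both functions have $\sqrt2$-Lipschitz square roots. For normalized $w$,

$$
\begin{aligned}
\sqrt{\mathbb EF_+(Lw)}&\le\sqrt{\bar g(w,0)}\le\sqrt{\mathbb EF_+(Lw)}+\varepsilon,\\
\sqrt{\mathbb EF_-(Lw)}-\varepsilon\sqrt J&\le\sqrt{\bar h(w,0)}\le\sqrt{\mathbb EF_-(Lw)}.
\end{aligned} \tag{12}
$$

**Satisfiable formulas.** Theorem 2(b) and (12) give

$$
\frac{\varepsilon}{\sqrt{\rho_*}}\ge\frac{\sqrt{p_-}-\varepsilon\sqrt J}{\sqrt{p_+}+\varepsilon}. \tag{13}
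$$

**Unsatisfiable formulas.** The function $\bar g$ is convex and even in $\gamma$, so $\bar g(w,\gamma)\ge\bar g(w,0)$. Since the first class has mean zero, we also have $\bar g(w,\gamma)\ge\gamma^2/\varepsilon^2$. Moreover,

$$
\sqrt{\bar h(w,\gamma)}\le\sqrt{\bar h(w,0)}+|\gamma|\sqrt J .
$$

Combining these inequalities with Theorem 2(c) and (12) gives

$$
\frac{\varepsilon}{\sqrt{\rho_*}}\le\frac{\sqrt{q_-}+\sqrt2\,\varepsilon}{\sqrt{q_+}-\sqrt2\,\varepsilon}+\varepsilon\sqrt J. \tag{14}
$$

As $\varepsilon\to0$, the squares of the right-hand sides of (13) and (14) tend to $p_-/p_+$ and $q_-/q_+$. By (11), a sufficiently small fixed $\varepsilon$ separates the two cases by a factor larger than $\Gamma'$. □

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time method can therefore guarantee a fixed factor below $\Gamma(\alpha,\beta)$. This includes SCF iterations with any efficient choice of shifts, eigenvalue ordering and restarts.

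### 5.2 Robust Rayleigh quotients with independent terms

The argument extends beyond ellipsoids. Fix nonempty compact sets $\mathcal A$ and $\mathcal B$ of positive definite $d\times d$ matrices. The input consists of rational $d\times n$ matrices $L_i$ and $M_j$ with $\sum_iL_i^TL_i\succ0$ and $\sum_jM_j^TM_j\succ0$. The problem is

$$
\min_{z\ne0}\ \max_{A_i\in\mathcal A,\ B_j\in\mathcal B}\ \frac{z^T\big(\sum_iL_i^TA_iL_i\big)z}{z^T\big(\sum_jM_j^TB_jM_j\big)z}. \tag{15}
$$

Put $f_1(x)=\max_{A\in\mathcal A}x^TAx$ and $f_2(x)=\min_{B\in\mathcal B}x^TBx$, and define

$$
\Gamma_1=\sup\frac{\mathbb Ef_1(\sum_k\xi_kv_k)}{\sum_kf_1(v_k)},\qquad
\Gamma_2=\sup\frac{\sum_kf_2(v_k)}{\mathbb Ef_2(\sum_k\xi_kv_k)} .
$$

The $\xi_k$ are independent standard normal variables, and the suprema run over finite families of nonzero vectors. Thus $\Gamma_1$ is the square of the Gaussian type 2 constant of the norm $\sqrt{f_1}$, and $\Gamma_2$ is the corresponding cotype quantity for $\sqrt{f_2}$.

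**Theorem 4.** *For fixed $\mathcal A$ and $\mathcal B$, problem (15) can be approximated in randomized polynomial time within every fixed factor larger than $\Gamma_1\Gamma_2$. Approximation within any fixed factor in $[1,\Gamma_1\Gamma_2)$ is NP-hard.*

*Proof.* The objective is $\sum_if_1(L_iz)/\sum_jf_2(M_jz)$. Both $f_1$ and $f_2$ lie between positive multiples of $\|x\|^2$, and their square roots are Lipschitz.

For hardness, choose nearly optimal rational families for $\Gamma_1$ and $\Gamma_2$. Place them in two blocks of coordinates and apply Theorem 2. Use the two blocks of the listed matrices as the $L_i$ and $M_j$. Part (a) gives the required definiteness. Parts (b) and (c) give a gap arbitrarily close to $\Gamma_1\Gamma_2$.

For the algorithm, let $\hat f_1(C)$ be the infimum of $\sum_kf_1(v_k)$ over all decompositions $C=\sum_kv_kv_k^T$. Let $\hat f_2(C)$ be the corresponding supremum for $f_2$. These functions are positively homogeneous, convex and concave respectively, and satisfy $\hat f_i(xx^T)=f_i(x)$. By definition,

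$$
\mathbb E_Cf_1\le\Gamma_1\hat f_1(C),\qquad \mathbb E_Cf_2\ge\hat f_2(C)/\Gamma_2 .
$$

After zero vectors are appended, every decomposition has the form $[v_1,\dots,v_K]=C^{1/2}U$ with $UU^T=I$. Hence $\hat f_i^{1/2}$ is a Lipschitz function of $C^{1/2}$.

On the compact set of positive semidefinite matrices of trace one, the $\hat f_i$ are therefore continuous and positive. They can be approximated to any fixed relative accuracy by a maximum and a minimum, respectively, of finitely many rational linear functions. These linear functions do not depend on the input. With them, (8) is a semidefinite program, and the proof of Theorem 1 applies with variance bounds depending only on $\mathcal A$ and $\mathcal B$. □

## 6 Concluding remarks

For the robust GEC with point-dependent ellipsoids, we identified the approximation threshold at every pair of positive noise levels. For $\beta<1$, it is approached by one convex program and a number of Gaussian samples that does not depend on the size of the data. The lower bound comes from a reduction that applies to 2-homogeneous objectives in general.

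Two questions remain. For $1/2<\beta<1$, we have only the variational formula (6). Formula (5) cannot hold on all of this interval, because the families in the proof of Lemma 3 are admissible with strict inequality, which forces $\psi(\beta)\to0$ as $\beta\to1$. Second, the classification experiment in [3, Example 2] uses one ellipsoid for all points. Theorem 1 covers that case, but Theorem 3 does not, and we do not know whether its threshold is smaller.

## A Proof of the closed formula

Fix $0<\beta\le1/2$ and put $\Psi_k=\mathbb E(|\xi|-\beta)_+^k$. By (7), $\psi(\beta)\le\Psi_2$. For the reverse inequality, it suffices to show that every $C\succeq0$ satisfies

$$
\mathbb E_Cf_-\ \ge\ \Psi_2\,\hat f_-(C)+\frac{\Psi_1}{\beta}\big(\beta^2\sigma^2-\operatorname{tr}D\big). \tag{16}
$$

Indeed, the last term has a nonnegative sum over any $\beta$-admissible family.

### A.1 Two scalar bounds

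Let $\nu=2\varphi(\beta)/\Psi_1$. From

$$
\Psi_k=2\varphi(\beta)\int_0^\infty x^ke^{-\beta x-x^2/2}\,dx
$$

we see that $\nu$ increases with $\beta$. The ratio $\Psi_2/\Psi_1$ decreases with $\beta$, since its derivative is minus the variance of the density proportional to $xe^{-\beta x-x^2/2}$ on $(0,\infty)$.

Integration gives $\Psi_1=2\varphi(\beta)-2\beta\Phi(-\beta)$ and the expression for $\Psi_2$ in (5). At $\beta=1/2$, we have $2\varphi(\beta)=0.7041\ldots$, $\Psi_1=0.3955\ldots$ and $\Psi_2=0.4192\ldots$. Hence, for all $\beta\le1/2$,

$$
\nu\le1.8\qquad\text{and}\qquad\Psi_2\ge\Psi_1 . \tag{17}
$$

### A.2 Proof of (16)

If $\sigma=0$, the right-hand side of (16) is nonpositive. Otherwise, scale so that $\sigma=1$. Write $\operatorname{tr}D=s^2$ and $\|c\|=\theta s$, with $s\ge0$ and $0\le\theta\le1$.

Let $(r,y)\sim\mathcal N(0,C)$ and $K=(|r|-\beta)_+$. We have

$$
\mathbb E[\|y\|^2\mid r]=s^2+\theta^2s^2(r^2-1),\qquad \mathbb E\,K(r^2-1)=2\varphi(\beta),
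$$

where the second identity follows by integrating $\varphi''$ by parts twice. The Cauchy–Schwarz inequality gives

$$
\mathbb E\,K\|y\|\le\sqrt{\mathbb EK\cdot\mathbb EK\|y\|^2}=\Psi_1s\sqrt{1+\nu\theta^2}.
$$

Since $K\ge0$, we have $f_-(r,y)\ge2K(|r|-\|y\|)-K^2$. Using $\mathbb EK|r|=\Psi_2+\beta\Psi_1$, we obtain

$$
\mathbb E_Cf_-\ge\Psi_2+2\beta\Psi_1-2\Psi_1s\sqrt{1+\nu\theta^2}. \tag{18}
$$

Choosing $u$ parallel to $c$ in the definition of $\hat f_-$ gives $\hat f_-(C)\le1-\omega$, where

$$
\omega=\max_{0\le t\le1}(2\theta st-s^2t^2)=
\begin{cases}\theta^2,&\theta\le s,\\ 2\theta s-s^2,&s\le\theta.\end{cases}
$$

By (17), (18) and $\omega\ge0$, the left-hand side of (16) minus the right-hand side is at least $\Psi_1\Delta/\beta$, with

$$
\Delta=s^2+\beta^2-2\beta s\sqrt{1+\nu\theta^2}+\beta\omega .
$$

If $\theta\le s$, then

$$
\Delta=\Big(s-\beta\sqrt{1+\nu\theta^2}\Big)^2+\beta\theta^2(1-\beta\nu)\ge0 .
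$$

On the interval $s\le\theta\le1$, the function $\Delta$ is concave in $\theta$, so it suffices to check the endpoints. The endpoint $\theta=s$ has just been treated. At $\theta=1$,

$$
\Delta=(1-\beta)s^2+\beta^2-2\beta s\big(\sqrt{1+\nu}-1\big)\ge2\beta s\big(\sqrt{1-\beta}+1-\sqrt{1+\nu}\big)\ge0,
$$

because $\sqrt{2.8}<1+\sqrt{1/2}$. This proves (16), and hence (5). □
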